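# A Short Proof of Solvability of the Output Corridor Control Problem by Pulse-Modulated Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medvedev and Proskurnikov (2026a) proved that, for a positive cascade of three stable first-order blocks with distinct poles, every positive output corridor is spanned exactly by a periodic solution with one impulse per period. A short proof of this theorem is given. After a rescaling, the periodic output depends continuously on the period down to the period zero, and its mean value equals the static gain of the plant. The extrema of the output need not be located, and the argument applies to every single-input single-output linear plant with a Hurwitz state matrix and a positive static gain. For the third-order cascade, a separate argument shows that the period and the impulse weight are unique.

## 1. Introduction

When a stable linear plant is driven by equal impulses at equal intervals, its output settles into a periodic oscillation. In drug dosing, the impulses are boluses, and the trough and the peak of this oscillation have to respect prescribed therapeutic limits. For particular compartment models, such regimens can be studied through explicit solutions; see, e.g., Hof and Bridge (2021).

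Pulse-modulated feedback sustains a regimen of this kind in closed loop. Medvedev et al. (2024) proposed a design for a third-order cascade in which the period is found from a scalar equation and the dose is then obtained by scaling. Medvedev and Proskurnikov (2026a, Theorem 3) proved that this equation is solvable for every positive corridor. The first-order case admits a closed-form solution (Medvedev and Proskurnikov, 2026b).

The existing third-order proof follows the instants of the trough and the peak as the period varies. It uses a zero count for exponential sums, unimodality of the impulse response, a previously established sign property of the fixed point, asymptotic estimates for short and long periods, and Berge's maximum theorem. The intermediate value theorem completes the argument.

The present note keeps this last step and replaces its preparation with a single formula for the rescaled output. The ingredients are familiar. One is the matrix integral of zero-order-hold sampling (Åström and Wittenmark, 2013), which gives an exact form to the short-period expansion in the original proof. The other is the pharmacokinetic rule that the mean stationary concentration is proportional to the dosing rate (Wagner et al., 1965). The resulting proof needs only a Hurwitz state matrix and a positive static gain. As a supplement, the monotonicity left open in Medvedev and Proskurnikov (2026a, Remark 4) is established for the third-order cascade.

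Sections 2 and 3 set up the problem and the notation. The results are stated in Section 4 and proved in Section 5.

## 2. Problem definition

Let a single-input single-output plant with real matrices $A,B,C$ receive impulses of weights $\lambda_n$ at the instants $0=t_0<t_1<\dots$, so that

$$
\dot x=Ax,\quad y=Cx\quad\text{on }(t_n,t_{n+1}),\qquad x(t_n^+)=x(t_n^-)+\lambda_nB. \tag{1}
$$

Two positive modulation functions close the loop:

$$
t_{n+1}-t_n=\Phi(y(t_n^-)),\qquad \lambda_n=F(y(t_n^-)). \tag{2}
$$

The standing assumption is that

$$
A\text{ is Hurwitz},\qquad G\triangleq-CA^{-1}B>0. \tag{3}
$$

The plant of Medvedev and Proskurnikov (2026a) is the cascade

$$
A=\begin{bmatrix}-a_1&0&0\\ g_1&-a_2&0\\ 0&g_2&-a_3\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad
C=\begin{bmatrix}0&0&1\end{bmatrix}, \tag{4}
$$

where all $a_i,g_i$ are positive and the $a_i$ are distinct. It satisfies (3) with $G=g_1g_2/(a_1a_2a_3)$.

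**Output corridor problem for 1-cycles:** A *1-cycle* with parameters $\lambda,T>0$ is a $T$-periodic solution of (1) with $t_n=nT$ and $\lambda_n\equiv\lambda$. Let $y_{\min}$ and $y_{\max}$ be the infimum and the supremum of its output. They are attained if $CB=0$, as in (4), because the output then has no jumps. Given $0<y_{\min}^*<y_{\max}^*$, the task is to choose $(\lambda,T)$ so that

$$
y_{\min}=y_{\min}^*,\qquad y_{\max}=y_{\max}^*. \tag{5}
$$

## 3. Background

**The output in a 1-cycle:** Periodicity amounts to the equation $x(0^+)=e^{AT}x(0^+)+\lambda B$. Since $A$ is Hurwitz, $I-e^{AT}$ is invertible. Thus each pair $\lambda,T>0$ defines exactly one 1-cycle, whose output for $0<\tau<T$ is

$$
y(\tau)=\lambda z(\tau,T),\qquad z(\tau,T)\triangleq Ce^{A\tau}(I-e^{AT})^{-1}B. \tag{6}
$$

This solution obeys (2) whenever $\Phi$ and $F$ take the values $T$ and $\lambda$ at the point $\lambda z(T,T)$. With the notation

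$$
z_{\min}(T)\triangleq\min_{0\le\tau\le T}z(\tau,T),\qquad
z_{\max}(T)\triangleq\max_{0\le\tau\le T}z(\tau,T), \tag{7}
$$

one has $y_{\min}=\lambda z_{\min}(T)$ and $y_{\max}=\lambda z_{\max}(T)$.

**The extremal points:** Medvedev and Proskurnikov (2026a, Proposition 2) describe the values (7) through the roots of $\partial z/\partial\tau$. The solvability argument does not use this description. It is reproved in Section 5.1, so that their theorem is also recovered in its literal form.

**Proposition 1.** *For plant (4) and any $T>0$, the function $\partial z(\cdot,T)/\partial\tau$ has exactly two real zeros $\tau_1<\tau_2$. They are simple, lie in $(0,T)$, and satisfy $z(\tau_1,T)=z_{\min}(T)$ and $z(\tau_2,T)=z_{\max}(T)$.*

## 4. Main Result

For plant (4), the following statement is Theorem 3 of Medvedev and Proskurnikov (2026a).

**Theorem 2.** *Let (3) hold and let $0<y_{\min}^*<y_{\max}^*$. Then the design equation*

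$$
\Psi(T)\triangleq\frac{z_{\max}(T)}{z_{\max}(T)-z_{\min}(T)}=\frac{y_{\max}^*}{y_{\max}^*-y_{\min}^*} \tag{8}
$$

*has a root $T^*>0$. The weight $\lambda^*=y_{\max}^*/z_{\max}(T^*)$ is positive, and the 1-cycle with parameters $(\lambda^*,T^*)$ satisfies (5). That is, its output stays in $[y_{\min}^*,y_{\max}^*]$ and both bounds are tight.*

The idea is that the trough-to-peak ratio is unchanged if time is measured in periods and the weight is set to $\lambda=T$. Under this normalization, the mean output is $G$ for every period. At $T=0$ the output is constant, so the ratio is one. For large $T$, the output nearly vanishes before the next impulse, while the peak cannot fall below the mean.

**Remark 3.** For a Hurwitz matrix $A$, the condition $G>0$ is also necessary. By (10) below, the mean output in a 1-cycle is $\lambda G/T$, and this must be positive if the output stays in a positive corridor.

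For the cascade, more can be said.

**Proposition 4.** *For plant (4), $z_{\max}$ is strictly decreasing and $z_{\max}-z_{\min}$ is strictly increasing on $(0,\infty)$. Hence $\Psi$ is strictly decreasing, and only one pair $(\lambda,T)$ satisfies (5).*

## 5. Proofs of the Main Results

Section 5.2 contains the entire proof of Theorem 2 and is independent of the other two subsections.

### 5.1 The Extremal Points: Proof of Proposition 1

As in the original proof, a classical zero count (Karlin and Studden, 1966) is used.

**(Z)** *A nonzero sum $\sum_{i=1}^3c_ie^{-a_i\tau}$ has at most two real zeros, counted with multiplicity.*

Indeed, suppose that, say, $c_1\ne0$. By Rolle's theorem, the operation $f\mapsto e^{-a\tau}\frac{d}{d\tau}(e^{a\tau}f)$ lowers the number of zeros by at most one. Applying it with $a=a_2$ and then $a=a_3$ leaves a nonzero multiple of $e^{-a_1\tau}$, which has no zeros.

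Fix $T$ and consider $z(\tau)=z(\tau,T)$ for all real $\tau$. It is a linear combination of the $e^{-a_i\tau}$. By (6),

$$
z^{(j)}(0)-z^{(j)}(T)=CA^jB,
$$

which equals $0,0,g_1g_2$ for $j=0,1,2$. Hence the restriction of $z$ to $[0,T]$ extends to a nonconstant, continuously differentiable, $T$-periodic function. Its minimum and maximum give two distinct zeros $\tau_1<\tau_2$ of $\dot z$ in $[0,T)$. (The same observation is made for a relay system in arXiv:2612.12925, Lemma 1.) By (Z), these zeros are simple and there are no others. In particular, $\tau_1>0$, since otherwise $T$ would be a third zero.

As $A$ is Metzler, $z(\tau)=\sum_{k\ge0}Ce^{A(\tau+kT)}B\ge0$ for $\tau\ge0$. On $(\tau_2,\infty)$, the derivative $\dot z$ has a constant sign, and $z(\tau)\to0$ as $\tau\to\infty$. Therefore,

$$
\dot z(\tau)<0\quad\text{for all }\tau>\tau_2. \tag{9}
$$

Thus $\tau_2$ is the point of maximum and $\tau_1$ is the point of minimum. ∎

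### 5.2 Proof of Theorem 2

Let $M(T)\triangleq\int_0^1e^{sTA}\,ds$. This matrix is invertible for all $T\ge0$, because $M(0)=I$ and $-TAM(T)=I-e^{TA}$. Hence the function

$$
w(s,T)\triangleq-Ce^{sTA}M(T)^{-1}A^{-1}B
$$

is continuous on $[0,1]\times[0,\infty)$ and equals $Tz(sT,T)$ for $T>0$. By its definition,

$$
w(s,0)=G,\qquad \int_0^1w(s,T)\,ds=G. \tag{10}
$$

In particular, $\max_s w(s,T)\ge G>0$, so the ratio

$$
R(T)\triangleq\frac{\min_{0\le s\le1}w(s,T)}{\max_{0\le s\le1}w(s,T)}
$$

is defined for all $T\ge0$. It is continuous, since $w$ is uniformly continuous on compact rectangles. Moreover, $R(0)=1$, while the exponential decay of $e^{TA}$ gives

$$
R(T)\le\frac{|w(1,T)|}{G}=\frac{T}{G}\left|Ce^{TA}(I-e^{TA})^{-1}B\right|\xrightarrow[T\to\infty]{}0.
$$

By the intermediate value theorem, $R(T^*)=y_{\min}^*/y_{\max}^*$ for some $T^*>0$.

For $T>0$, one has $R=z_{\min}/z_{\max}$ and $z_{\max}\ge G/T>0$. So the last equality is equivalent to (8), and $\lambda^*>0$. Finally,

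$$
y_{\max}=\lambda^*z_{\max}(T^*)=y_{\max}^*,\qquad y_{\min}=R(T^*)\,y_{\max}=y_{\min}^*.\qquad ∎
$$

### 5.3 Monotonicity: Proof of Proposition 4

Fix $T>0$, keep the notation of Section 5.1, and put

$$
v(\tau)\triangleq\frac{\partial z}{\partial T}(\tau,T)=Ce^{A\tau}Ae^{AT}(I-e^{AT})^{-2}B.
$$

This is again a linear combination of the $e^{-a_i\tau}$. The zeros $\tau_1,\tau_2$ are simple, so they depend smoothly on $T$ by the implicit function theorem. Since $\dot z(\tau_i)=0$, the chain rule yields

$$
z_{\min}'(T)=v(\tau_1),\qquad z_{\max}'(T)=v(\tau_2).
$$

Differentiating the identity $z(\tau,T)-z(\tau+T,T)=Ce^{A\tau}B$ with respect to $T$ gives

$$
v(\tau+T)-v(\tau)=-\dot z(\tau+T),\qquad\tau\in\mathbb R. \tag{11}
$$

By (9) and (11), the sequence $v(\tau_2+kT)$, $k\ge0$, is strictly increasing. Its limit is zero, whence $z_{\max}'(T)=v(\tau_2)<0$.

Next, let $d\triangleq v(\tau_2)-v(\tau_1)$ and consider the five points

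$$
\tau_1-T<\tau_2-T<\tau_1<\tau_2<\tau_2+T.
$$

By (11), $v(\tau_i-T)=v(\tau_i)$. The successive increments of $v$ between these points are therefore $d$, $-d$, $d$, and a positive number. In particular, $\dot v\not\equiv0$.

If $d=0$, Rolle's theorem gives three zeros of $\dot v$. If $d<0$, the mean value theorem shows that $\dot v$ takes the signs $-,+,-,+$ in this order, which again gives three zeros. Both cases contradict (Z). Hence $(z_{\max}-z_{\min})'(T)=d>0$.

The numerator and the denominator of $\Psi$ are positive, so $\Psi$ is strictly decreasing. Any pair $(\lambda,T)$ satisfying (5) obeys (8) and $\lambda=y_{\max}^*/z_{\max}(T)$, and thus coincides with $(\lambda^*,T^*)$. ∎

## Conclusions

Solvability of the output corridor problem for 1-cycles follows from the continuity of the rescaled output, its constant mean value, and the decay of the free response. It therefore holds for linear plants of any order with a Hurwitz state matrix and a positive static gain. For the third-order cascade with distinct poles, the solution is also unique, so a corridor determines a single dose and a single inter-dose interval. As in the original theorem, these statements concern the stationary periodic solution and do not bound the transients.
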